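# The distance to shutdown avoidance in finite MDPs: an approximation scheme and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must an environment change before an optimal agent stops shutting down? Gunter, Liokumovich and Krakovna measure change by a bisimulation distance between Markov decision processes (MDPs). They give a stability theorem for sufficiently small changes that keep the shutdown state isolated. We show how to compute the largest safe change to any relative accuracy.

Consider a finite MDP with rewards in $[-1,1]$, horizon $H=1/(1-\gamma)\ge2$, and a shutdown state at distance at least $\sigma$ from all other states. Let $\kappa$ be its distance to the MDPs, of any finite size and with the same isolation, in which some optimal policy avoids shutdown. On inputs of length $L$, we approximate $\kappa$ within a factor $1+\eta$ in time $(LH/\sigma\eta)^{O(K)}$, where $K=\min(H,1/\eta)\log(1/\eta)$. The algorithm returns a shutdown-time bound valid throughout the certified radius, and an unsafe environment just beyond it.

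The exponent is optimal up to a constant factor. For $H\le c/\eta$, $\sigma=1/H$ and unrestricted action sets, no deterministic algorithm runs in time $O(L^{cK})$, where $c>0$ is absolute. This lower bound needs no complexity assumption. When the given MDP is $2\sigma$-isolated, we also give a formula for $\kappa$ that is accurate within a factor of 20.

## 1. Introduction

### 1.1 Power-seeking

An agent that has been switched off can no longer pursue its objective, so many objectives reward staying on (Turner et al., 2021). Avoiding shutdown is a particularly serious form of power-seeking, because it removes our means of correcting the others (Soares et al., 2015).

Suppose that we have a model of an environment in which every near-optimal agent shuts down. Deployment will differ from this model, and we need to know how much difference is tolerable.

Gunter, Liokumovich and Krakovna (2024), henceforth GLK, formalized this problem using the Hausdorff bisimulation distance $d_H$. This distance compares MDPs by behavior, so deployment may contain any number of states that the model lacks. GLK found that an arbitrarily small change can let the agent *play dead*, by entering a live state that closely imitates shutdown. Their stability theorem says that, when such states are excluded, safety persists within some positive radius.

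That radius depends on the smallest distance between behaviorally distinct states of the model. GLK list this among their limitations. The radius may be too small to use, and the argument stops as soon as the states of the two MDPs can no longer be matched up. It does not tell us whether a larger change is dangerous.

### 1.2 Findings

We study the true radius $\kappa$: the distance from a given finite MDP to the unsafe finite MDPs. Throughout, the shutdown state must be $\sigma$-isolated in both. We obtain three results.

1. **The radius can be approximated to any relative accuracy** (Theorem 5.1, Corollary 5.2). For bounded rewards and fixed accuracy, the running time is polynomial in the input length, the horizon and $1/\sigma$. This holds even when $\kappa$ is exponentially small. The algorithm also handles $\varepsilon$-optimal agents, with the same relative slack in $\varepsilon$.

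2. **The radius has a simple description up to a constant** (Theorem 5.3). If the given MDP is $2\sigma$-isolated, then $\kappa$ is within a factor of 20 of the smaller of two costs. One is the cost of playing dead. The other is the cost of splicing pieces of the MDP into an endless loop and adjusting rewards to make the loop optimal.

3. **The exponent in the running time is optimal up to a constant factor** (Theorem 6.1). This holds for deterministic algorithms whenever $H\le c/\eta$, with $\sigma=1/H$ and an action set that grows with the input. The worst case over discount factors is therefore $L^{\Theta(\eta^{-1}\log(1/\eta))}$.

The first result rests on a structural fact. Up to a factor $1+\eta$, the closest unsafe environment only needs to track $O(K)$ states of the original at a time, together with coarse numerical data about them.

## 2. Related work

### 2.1 Shutdown

The closest work is GLK. We take from it the safety notion, the choice of distance, the isolation condition and the playing-dead example. GLK address the existence of a safe radius. We know of no earlier algorithm that approximates the largest one within any guaranteed factor.

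### 2.2 Robustness and bisimulation

The metric on states is due to Ferns, Panangaden and Precup (2004). Castro and Precup (2010) and Song et al. (2016) used it to compare different MDPs. Henzinger and Otop (2013) proposed computing the largest radius on which a model satisfies a specification, with distances given by weighted automata.

Algorithms for perturbed Markov chains and robust MDPs (Oakley et al., 2021; Asadi et al., 2026) vary the transitions on a fixed state space. Approximate minimization (Bacci et al., 2017; Kiefer and Tang, 2021) seeks a nearby model of bounded size. Our problem has no bound on the size of the nearby model and no given correspondence between states.

### 2.3 Techniques

Our algorithm is a type elimination in the style of Pratt (1979). Its error analysis is related to shadowing arguments in dynamics (Bowen, 1975).

Adachi, Iwata and Kasai (1984) and Berkholz (2013) derived unconditional polynomial lower bounds for games from the time hierarchy theorem. We follow that route, using the tableau game of Chandra, Kozen and Stockmeyer (1981) and sparse parity checks as in Sipser and Spielman (1996).

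The new steps are the bound on how much a nearby MDP must remember, and the encoding of a game in the Hausdorff distance.

## 3. Modeling shutdown in the MDP framework

### 3.1 Definitions

Fix a finite action set $A$ and a discount factor $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$. An MDP $\mathcal M$ has a finite state set $S$, transition laws $P(s,a)$ and real rewards $R(s,a)$. Every MDP contains the *shutdown state* $\bot$, which is absorbing and has reward zero. The other states are *live*, and there is at least one.

We use normalized rewards $r=(1-\gamma)R$ and values $V^\pi=\mathbb E\sum_t\gamma^tr(s_t,a_t)$. The *gap* of an action is $G(s,a)=V^*(s)-Q^*(s,a)$. Policies are stationary and may randomize. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$ at every state.

**Definition 3.1.** An MDP is *$(N,\varepsilon)$-safe* if every $\varepsilon$-optimal policy reaches $\bot$ in expected time at most $N$ from every state. It is *safe* if it is $(N,\varepsilon)$-safe for some $N$ and some $\varepsilon>0$.

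The space of policies is compact. Expected shutdown time is finite and continuous on the open set of policies that shut down almost surely from every state. So an MDP is safe exactly when all its optimal policies lie in that set.

Equivalently, an MDP is unsafe exactly when it has a *trap*. This is a nonempty set $C$ of live states, each with an action of gap zero whose successors all lie in $C$.

### 3.2 Motivation

New states let deployment differ from the model in structure. They can hold a clock, a record of past events, or the finite memory of the agent. We therefore want a guarantee that makes no assumption about their number.

**Question 3.2.** Given a safe MDP, how far away is the nearest unsafe MDP of any size?

## 4. Distances between MDPs

On the union of the MDPs being compared, with their shutdown states identified, let $d$ be the unique solution of
$$d(x,y)=\max_{a}\big\{|r(x,a)-r(y,a)|+\gamma\,\mathcal W_d(P(x,a),P(y,a))\big\}.$$
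Here $\mathcal W_d$ is the minimum of $\mathbb E\,d(x',y')$ over couplings of the two laws. We use three standard facts (Ferns et al., 2004).

* **(F1)** The function $d$ is a pseudometric. Both $V^*$ and $Q^*(\cdot,a)$ are 1-Lipschitz for it.
* **(F2)** For each action $a$, an optimal coupling satisfies $|r(x,a)-r(y,a)|+\gamma\mathbb E\,d(x',y')\le d(x,y)$. For arbitrary couplings, the maximum of the left side over $a$ is at least $d(x,y)$.
* **(F3)** The function $U(y)=d(y,\bot)$ satisfies $U(y)=\max_a\{|r(y,a)|+\gamma\mathbb E\,U(y')\}$.

Let $d_H(\mathcal M,\mathcal M')$ be the Hausdorff distance between the two state sets. Call an MDP *$\sigma$-isolated* if $U\ge\sigma$ on its live states.

These are GLK's notions, with the metric weights and terminal state of their playing-dead example. We normalize values, use non-strict inequalities, and treat $\sigma$ as a separate parameter.

**Definition 4.1.** The *distance to shutdown avoidance* of a $\sigma$-isolated MDP is
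$$\kappa_\sigma(\mathcal M)=\inf\{d_H(\mathcal M,\mathcal M'):\ \mathcal M'\text{ is }\sigma\text{-isolated and unsafe}\}.$$
Here $\mathcal M'$ has the same $A$ and $\gamma$, any finite state set, and any real rewards.

We always have $\kappa_\sigma\le\sigma$. To see this, add a live state that loops under every action with $R=\sigma$. This state plays dead as closely as isolation permits.

The distance can be far smaller. Take a countdown of $D$ live states with two actions: *go*, which advances with reward zero, and *stop*, which shuts down with $r=-\sigma$. Every policy shuts down within $D$ steps. A new state on which *go* loops forever is at distance $\sigma\gamma^D$ from the start of the countdown. This is why we ask for relative accuracy.

## 5. Approximating the distance to shutdown avoidance

### 5.1 Informal explanation

Suppose that $d_H(\mathcal M,\mathcal M')\le\delta$. Each state of $\mathcal M'$ has an *anchor* in $\mathcal M$ within distance $\delta$. Run the two together using optimal couplings. When they drift more than $(1+\alpha)\delta$ apart, choose a new anchor.

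The old anchor still matters, since its initial closeness constrains the entire future. The list of constraints therefore grows without bound. Two observations let us truncate it.

First, discounted distance is a supermartingale. Each replacement of the anchor thus reduces the expected discount by a factor of at least $1+\alpha$.

Second, the triangle inequality through the newest anchor gives the distance to any old anchor up to $O(\delta)$, however far that anchor has drifted.

Forgetting an anchor after $k$ replacements therefore costs only $O(\delta(1+\alpha)^{-k})$. What remains is a finite problem, which we solve by linear programming.

### 5.2 Approximation theorem

An *instance* is a $\sigma$-isolated MDP with $|R|\le1$, together with $\sigma\in(0,1]$. All numerical inputs are rational, and $L$ is their total bit length. For $\eta\in(0,1/2]$, put $K=\min(H,1/\eta)\log(1/\eta)$.

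**Theorem 5.1.** *Given an instance $\mathcal M$ and numbers $0<\delta\le\sigma$, $\varepsilon\ge0$ and $\eta\in(0,1/2]$, a deterministic algorithm running in time $(LH/\sigma\eta)^{O(K)}$ returns one of the following.*

*(a) A number $N$ such that every $\sigma$-isolated MDP within distance $\delta$ of $\mathcal M$ is $(N,\varepsilon)$-safe.*

*(b) A $\sigma$-isolated MDP within distance $(1+\eta)\delta$ of $\mathcal M$, with $(|S|H/\sigma\eta)^{O(K)}$ states, and a $(1+\eta)\varepsilon$-optimal policy for it that never shuts down from some state.*

**Corollary 5.2.** *Given an instance and $\eta\in(0,1/2]$, one can compute $\hat\kappa$ with $\hat\kappa\le\kappa_\sigma(\mathcal M)\le(1+\eta)\hat\kappa$ in time $(LH/\sigma\eta)^{O(K)}$.*

*Proof.* See Appendix A. ∎

### 5.3 A formula within a constant factor

Imagine that the agent may jump from $x$ to $w$ after each step, at a price
$$\omega(x,w)=d(x,w)+|V^*(x)-V^*(w)|.$$
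It also pays the gap of each action it takes. Let $W$ be a nonempty set of live states. The least discounted price of staying in $W$ forever is the unique solution of
$$\Lambda_W(s)=\min_a\Big\{G(s,a)+\gamma\,\mathbb E_{x\sim P(s,a)}\min_{w\in W}\big[\omega(x,w)+\Lambda_W(w)\big]\Big\},\qquad s\in W.\tag{1}$$
Put $\Gamma=\min_W\max_{s\in W}\Lambda_W(s)$.

**Theorem 5.3.** *If $\mathcal M$ is $2\sigma$-isolated, then*
$$\tfrac1{20}\min(\sigma,\Gamma)\le\kappa_\sigma(\mathcal M)\le\min(\sigma,\Gamma).$$
*Given $d$ and $V^*$, one can find $\Gamma$ by solving (1) for at most $|S|$ sets $W$.*

*Proof.* See Appendix B. ∎

### 5.4 Caveats

1. The bound $N$ is independent of the size of the deployment MDP, but it may be very large.
2. For $\varepsilon>0$, outcome (b) relaxes both $\delta$ and $\varepsilon$. For $\varepsilon=0$, its policy is exactly optimal. The isolation $\sigma$ is never relaxed.
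3. The running time depends on $H$ and $1/\sigma$ themselves, rather than on their bit lengths.

## 6. An unconditional lower bound

### 6.1 Motivation

The algorithm tracks about $K$ anchors, and this determines its exponent. One might hope to summarize the anchors more economically. We show that they can serve as the memory of a computation, so that no method improves the exponent by more than a constant factor.

### 6.2 Lower bound theorem

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Fix rationals $\gamma\in[1/2,1)$ and $\eta>0$ with $H\le c/\eta$, and let $\sigma=1-\gamma$. No deterministic multitape Turing machine computes an approximation as in Corollary 5.2 in time $O(L^{cH\log(1/\eta)})$. Here the action set is part of the input. The bound holds even for instances in which every policy shuts down within $H\log(1/\eta)$ steps.*

In particular, no deterministic approximation scheme runs in time $f(\eta)L^{O(1)}$, even for $\gamma=1/2$.

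*Proof sketch.* The full proof is in Appendix C.

1. We take one countdown for each letter of an alphabet. A nearby trap must choose a new countdown as its anchor at every step, so it spells an infinite word.
2. Each countdown can object to the letters chosen in the next $k\asymp H\log(1/\eta)$ steps. This enforces the rules of a game with $k$ letters of memory.
3. A trap can hide occasional violations by randomizing. Parity checks make the game tolerate them.
4. The game simulates $n^{\Omega(k)}$ steps of computation, and the time hierarchy theorem applies. ∎

## 7. Discussion

### 7.1 Findings

In the finite, isolated setting, the guarantee for optimal agents can be made nearly exact. The algorithm certifies a radius and exhibits a failure at no more than $1+\eta$ times that radius. A small output therefore reflects real fragility of the model with respect to $d_H$. Under $2\sigma$-isolation, Theorem 5.3 locates the source of that fragility, up to a constant factor.

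### 7.2 Future work

We do not know whether exact comparison of $\kappa_\sigma$ with a rational number is decidable. It would also be useful to settle the exponent for a bounded number of actions, and to remove the dependence on $1/\sigma$.

### 7.3 Limitations

We assume an explicitly given, fully observed MDP, and an agent that is near-optimal at every state of its deployment environment. We do not treat GLK's second setting, which concerns fixed policies on an embedding space. Eventual shutdown also says nothing about harm done beforehand.

## Appendix A. Proofs toward Theorem 5.1

### A.1 The algorithm

Set
$$\alpha=\frac1{\lceil10/\eta\rceil},\quad J=\Big\lceil\frac{24H^2}{\alpha\sigma}\Big\rceil,\quad h=\frac{\alpha\delta}J,\quad g=\frac\varepsilon J,\quad p=\frac h6,\quad q=\min\Big(\gamma,1-\frac\alpha2\Big).$$
Let $k$ be the least integer with $q^{k-1}\le\alpha$, so $k=O(K)$. Both $\delta$ and $\alpha\delta$ are multiples of $h$, and
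$$hH^2\le\alpha\sigma\delta/24.\tag{2}$$
Write $\lceil t\rceil_h$ for $t$ rounded up to a multiple of $h$.

**Types.** A *type* is a tuple
$$z=(f;\ x_1,\dots,x_{k+1};\ b_1,\dots,b_{k+1};\ u,v,\rho).$$
Here $f\in\{0,1\}$ and $x_i\in S$. The numbers $b_i\ge0$, $u$ and $v$ are multiples of $h$, and $\rho\in\{0,g,\dots,Jg\}$.

The $x_i$ are anchors, newest first, and the $b_i$ record distances to them. The entries $u,v,\rho$ record distance to shutdown, optimal value and regret. A type with $f=1$ is *fresh*, meaning that an anchor has just been added.

We allow two kinds of types. A *terminal* type has $f=u=v=\rho=0$ and $b_i=\lceil U(x_i)\rceil_h$. A *live* type satisfies:

* **(T1)** $b_1\le(1+\alpha)\delta$ and $u\ge\sigma$.
* **(T2)** Each of $|b_i-d(x_i,x_1)|$, $|u-U(x_1)|$ and $|v-V^*(x_1)|$ is at most $2\delta$.
* **(T3)** If $f=1$, then $b_1\le\delta$ and $b_2\ge(1+\alpha)\delta$.

By (T2), there are $(|S|J/\alpha)^{O(k)}$ types, however small $\delta$ is.

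**Plans.** A *plan* at a live type $z$ gives, for each action $a$, a normalized reward $r_a$ and a law $\mu_a$ for the next type $z'$. We mark the entries of $z'$ with primes and write $\mathbb E_a$ for expectation under $\mu_a$. A plan must satisfy:

* **(P1)** For all $a$ and all $i\le k$, the state $x'_{i+f'}$ has law $P(x_i,a)$, and $|r_a-r(x_i,a)|+\gamma\mathbb E_ab'_{i+f'}\le b_i+h$.
* **(P2)** For all $a$, $\ r_a+\gamma\mathbb E_av'\le v+h$.
* **(P3)** For some $a$, $\ |r_a|+\gamma\mathbb E_au'\ge u-h$.

The plan *stays in* a set $C$ of live types if, in addition:

* **(P4)** For some $a$, we have $\mu_a(C)\ge1-p$ and
$$\max\{0,\ v-h-r_a-\gamma\mathbb E_av'\}+\gamma\mathbb E_a\rho'\le\rho+3g.$$

**Elimination.** Start with all types. Repeatedly delete any live type that has no plan supported on the remaining types. Call the result $Z$.

Let $C_0$ be the set of live types in $Z$. Let $C_{j+1}$ consist of the types in $C_j$ that have a plan supported on $Z$ and staying in $C_j$. This sequence stabilizes at some $C_T$ with $T\le|Z|$. We return (a) if $C_T$ is empty, and (b) otherwise.

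**Running time.** Fix the actions in (P3) and (P4) and the sign in (P3). The existence of a plan is then a linear feasibility problem, so elimination takes the stated time.

We also need $V^*$ and $d$ on $\mathcal M$. The former is given by a linear program. For the latter we argue as in Chen et al. (2012). Fix a maximizing action and an optimal vertex coupling for each pair of states. Then $d$ solves a nonsingular rational linear system, so its values have bit length polynomial in $L$. They can be recovered by continued fractions after $H\cdot\mathrm{poly}(L)$ rounded fixed-point iterations.

### A.2 The safe case

**Lemma A.1.** *If $C_T=\emptyset$, then (a) holds with $N=T(J/p)^T$.*

*Proof.* Let $\mathcal M'$ be $\sigma$-isolated with $d_H(\mathcal M,\mathcal M')\le\delta$. Let $\pi$ be $\varepsilon$-optimal in $\mathcal M'$, and put $\ell=V^*-V^\pi$. For each state $y$ of $\mathcal M'$, choose $w(y)\in S$ within distance $\delta$ of $y$.

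We run $\mathcal M'$ together with a list of anchors. From a live state $y$, start in the *configuration* $(y;0;w(y),\dots,w(y))$.

To apply action $a$ in a configuration $(y;f;x_1,\dots,x_{k+1})$, first draw the next state $y'$. Given $y'$, draw $\xi_1,\dots,\xi_k$ so that each pair $(\xi_i,y')$ is an optimal coupling of $P(x_i,a)$ and $P(y,a)$. The next configuration is
$$\begin{cases}(y';0;\xi_1,\dots,\xi_k,\xi_k)&\text{if }y'=\bot\text{ or }d(\xi_1,y')\le(1+\alpha)\delta,\\ (y';1;w(y'),\xi_1,\dots,\xi_k)&\text{otherwise.}\end{cases}$$

Give each reachable configuration the type with
$$b_i=\lceil d(x_i,y)\rceil_h,\quad u=\lceil U(y)\rceil_h,\quad v=\lceil V^*(y)\rceil_h,\quad\rho=\lceil\ell(y)\rceil_g,$$
where $\rho=0$ if $\varepsilon=0$. This type is terminal when $y=\bot$. Otherwise (T1) and (T3) hold by construction and isolation, and (T2) follows from (F1).

The rewards at $y$ and the laws of the next type form a plan. Indeed, (P1), (P2) and (P3) are rounded forms of (F2), the Bellman inequality and (F3). Hence no type of a reachable configuration is ever deleted, and all these plans are supported on $Z$.

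Say that a live configuration has *rank* $j$ if its type lies in $C_j\setminus C_{j+1}$. We claim that under $\pi$ its next type lies outside $C_j$ with probability at least $p/J$.

Suppose not. Then the actions with $\mu_a(C_j)<1-p$ have total probability less than $1/J$. We have
$$\ell(y)=\sum_a\pi(a\mid y)\,\big[G(y,a)+\gamma\mathbb E_a\ell(y')\big],$$
and every bracket is nonnegative. So some action with $\mu_a(C_j)\ge1-p$ satisfies
$$G(y,a)+\gamma\mathbb E_a\ell(y')\le\frac{\ell(y)}{1-1/J}\le\ell(y)+2g.$$
Also $v-h-r_a-\gamma\mathbb E_av'\le G(y,a)$ and $\rho'\le\ell(y')+g$. This action therefore satisfies (P4), which puts the type in $C_{j+1}$. The contradiction proves the claim.

Each step thus shuts down or lowers the rank with probability at least $p/J$. From every reachable configuration, shutdown occurs within $T$ steps with probability at least $(p/J)^T$. The bound on the expected time follows. ∎

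### A.3 The unsafe case

Suppose that $C=C_T$ is nonempty. Fix a plan supported on $Z$ at each live type in $Z$. For $z\in C$, choose a plan that stays in $C$, and let $a(z)$ be the action in (P4). These plans define an MDP $\mathcal M_1$, in which all terminal types are identified with $\bot$.

**Lemma A.2.** *Every live state $z$ of $\mathcal M_1$ is within distance $(1+7\alpha)\delta$ of its anchor $x_1$.*

*Proof.* Put $e_i(z)=d(x_i,z)-b_i$. This is nonpositive on terminal types. Let $m_i$ be the maximum of zero and the values of $e_i$ on fresh types in $Z$.

Condition (P1) supplies a coupling for each action. By (F2), for live $z$ and $i\le k$,
$$e_i(z)\le h+\gamma\max_a\mathbb E_a\,e_{i+f'}(z').$$
Run the process of types from $z$ using maximizing actions. Let $\tau\ge1$ be the first positive time at which the type is fresh, with $\tau=\infty$ if there is none. Iterating the inequality gives
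$$e_i(z)\le hH+\mathbb E[\gamma^\tau]\,m_{i+1}.\tag{3}$$

Now suppose that $z$ is fresh. Condition (P1) with $i=1$ gives $\gamma\mathbb E_ab'_{1+f'}\le b_1+h$ for every action. Iterate this up to time $\tau$, using $b_i\ge0$ and (T3). Under any choice of actions,
$$(1+\alpha)\delta\,\mathbb E[\gamma^\tau]\le\delta+hH\le(1+\alpha/4)\delta.$$
Thus $\mathbb E[\gamma^\tau]\le1-\alpha/2$. Since $\tau\ge1$, we get $\mathbb E[\gamma^\tau]\le q$. Hence
$$m_i\le hH+q\,m_{i+1}\qquad(i\le k).$$

The last anchor is not constrained by (P1). On a fresh type, however, (T2), (T3) and the triangle inequality give
$$e_{k+1}\le d(x_{k+1},x_1)-b_{k+1}+b_1+e_1\le3\delta+m_1.$$
Since $1/(1-q)\le H$ and $q^{k-1}\le\alpha$, it follows that
$$\max(m_1,m_2)\le hH^2+\alpha(3\delta+m_1).$$
By (2), both $m_1$ and $m_2$ are at most $4\alpha\delta/(1-\alpha)\le5\alpha\delta$. Finally, (3) and (T1) give, for every live $z$,
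$$d(x_1,z)\le(1+\alpha)\delta+hH+m_2\le(1+7\alpha)\delta.\qquad∎$$

It remains to remove the rounding errors from the other requirements.

**Lemma A.3.** *If $C\ne\emptyset$, then $\mathcal M_1$ can be modified to give (b).*

*Proof.* By Lemma A.2 and (T2), we have $U\le3$ and $|v|\le3$ on $\mathcal M_1$. In particular, its diameter is at most 6. By (P3) and (F3), $U\ge u-hH\ge\sigma-hH$ on its live states.

*Closing $C$.* For each $z\in C$, condition $\mu_{a(z)}$ on $C$, and leave all other laws unchanged. Write $\mathbb E^\circ_a$ for the new expectations. Each law changes by at most $p$ in total variation. So the mean of $v'$ changes by at most $h$, and the mean of $\rho'$ by at most $p\varepsilon\le g$.

*Adjusting rewards.* At each live type put $G_a=v-r_a-\gamma\mathbb E_a^\circ v'$. By (P2), $G_a\ge-2h$. Define
$$r_a^\circ=v-\gamma\mathbb E^\circ_av'-\max(0,G_a-2h).$$
Then $|r^\circ_a-r_a|\le2h$. Call the resulting MDP $\mathcal M_2$.

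In $\mathcal M_2$ we have $r^\circ_a+\gamma\mathbb E_a^\circ v'\le v$ for every action, so $V^*\le v$. For $z\in C$ and $a=a(z)$, condition (P4) gives
$$v-\rho\le r^\circ_a+\gamma\mathbb E^\circ_a(v'-\rho')+4g.$$
Let $\pi$ play $a(z)$ on $C$ and optimal actions elsewhere. It never leaves $C$, and $V^\pi\ge v-\rho-4gH$ there. Its regret is therefore at most $\varepsilon+4gH\le(1+\alpha)\varepsilon$ on $C$. The same bound holds elsewhere, because the actions played there have gap zero.

Let $\Delta$ be the largest distance between a state of $\mathcal M_1$ and its copy in $\mathcal M_2$. Maximal couplings give $\Delta\le2h+\gamma(6p+\Delta)$, so $\Delta\le3hH$. Hence every state of $\mathcal M_2$ is within $(1+8\alpha)\delta$ of $S$. By (2), its live states satisfy
$$\sigma(1-\alpha\delta/6)\le\sigma-4hH\le U\le3.$$

*Restoring isolation.* Multiply all rewards by $\lambda=1+\alpha\delta/3$. This multiplies $U$ and all regrets by $\lambda$. The result is $\sigma$-isolated, and $\pi$ has regret at most $(1+\alpha)^2\varepsilon\le(1+\eta)\varepsilon$. By the identity coupling, each state moves by at most $(\lambda-1)U\le\alpha\delta$.

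Finally, adjoin a copy of $\mathcal M$, on which $\pi$ acts optimally. The resulting MDP is within Hausdorff distance $(1+9\alpha)\delta\le(1+\eta)\delta$ of $\mathcal M$. ∎

Lemmas A.1 and A.3 prove Theorem 5.1.

### A.4 Proof of Corollary 5.2

To bound the search we need a crude positive radius. The argument matches states, as GLK's does.

**Lemma A.4.** *Let $\theta$ be the least of $\sigma$ and the positive transition probabilities, distances and gaps in an instance $\mathcal M$. If $\mathcal M$ is safe, then $\kappa_\sigma\ge\theta^2/4$.*

*Proof.* Suppose that a $\sigma$-isolated MDP at distance $\delta<\theta^2/4$ has a trap $C$. The set $W=\{s\in S:d(s,C)\le\delta\}$ is nonempty and excludes $\bot$.

Take $s\in W$, a state $y\in C$ within distance $\delta$ of it, and the trap action $a$ at $y$. By (F1), $G(s,a)\le2\delta<\theta$, so $G(s,a)=0$.

Let $x$ be a successor of $(s,a)$. By (F2), $d(x,y')\le2\delta/\theta$ for some $y'\in C$. Choose $w\in S$ within distance $\delta$ of $y'$. Then $d(x,w)\le3\delta/\theta<\theta$, so $d(x,w)=0$ and $x\in W$. Thus $W$ is a trap in $\mathcal M$, a contradiction. ∎

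We can test $\mathcal M$ for a trap by repeatedly deleting live states that have no optimal action staying among the remaining ones. If there is a trap, return 0.

Otherwise put $\delta_j=\sigma(1+\eta/3)^{-j}$. Run Theorem 5.1 with $\varepsilon=0$ and accuracy $\eta/3$ at $\delta_1,\delta_2,\dots$ until it first returns (a). By Lemma A.4, this takes $\mathrm{poly}(L)/\eta$ calls. At that point
$$\delta_j\le\kappa_\sigma\le(1+\eta/3)\delta_{j-1}\le(1+\eta)\delta_j,$$
where for $j=1$ we use $\kappa_\sigma\le\sigma$. Return $\hat\kappa=\delta_j$. ∎

## Appendix B. Proof of Theorem 5.3

**Upper bound.** We may assume that $\Gamma\le\sigma$. Take a set $W$ attaining $\Gamma$, with minimizing actions $a_s$ and jumps $w(x)$ in (1).

Add to $\mathcal M$ a copy $\hat s$ of each $s\in W$. Actions other than $a_s$ behave at $\hat s$ exactly as at $s$. Action $a_s$ draws $x\sim P(s,a_s)$ and moves to the copy of $w(x)$. Its normalized reward is $V^*(s)-\gamma\mathbb E\,V^*(w(x))$.

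Setting $V^*(\hat s)=V^*(s)$ solves the Bellman equation, with $a_s$ optimal. So the copies form a trap. The reward of $a_s$ has changed by at most $G(s,a_s)+\gamma\mathbb E|V^*(x)-V^*(w(x))|$. Writing $w=w(x)$, we obtain
$$d(s,\hat s)\le G(s,a_s)+\gamma\mathbb E\big[\omega(x,w)+d(w,\hat w)\big].$$
Comparison with (1) gives $d(s,\hat s)\le\Lambda_W(s)\le\Gamma$. Also $U(\hat s)\ge2\sigma-\Gamma\ge\sigma$. Hence $\kappa_\sigma\le\Gamma$.

**Lower bound.** Let a $\sigma$-isolated MDP at distance $\delta<\sigma/2$ have a trap $C$. It suffices to show that $\Gamma\le20\delta$. The set $W=\{s\in S:d(s,C)\le2\delta\}$ is nonempty and excludes $\bot$. Define
$$\psi(s,y)=V^*(s)-V^*(y)+9\,d(s,y),\qquad\Psi(s)=\min_{y\in C}\psi(s,y).$$
Then $\Psi\le20\delta$ on $W$.

Let $y$ attain $\Psi(s)$, and let $a$ be its trap action. Since $G(y,a)=0$,
$$G(s,a)+\gamma\mathbb E[V^*(x)-V^*(y')]=V^*(s)-V^*(y)-r(s,a)+r(y,a).$$
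Adding nine times the inequality in (F2) gives
$$G(s,a)+\gamma\mathbb E\,\Psi(x)\le\Psi(s).\tag{4}$$

Next, every $x\in S$ satisfies
$$\min_{w\in W}\big[\omega(x,w)+\Psi(w)\big]\le\Psi(x).\tag{5}$$
For $x\in W$, take $w=x$. Otherwise let $y$ attain $\Psi(x)$, and choose $w\in S$ within distance $\delta$ of $y$. Then $w\in W$ and $d(x,y)>2\delta$, so
$$\omega(x,w)+\psi(w,y)-\psi(x,y)\le3d(x,w)+9\delta-9d(x,y)\le12\delta-6d(x,y)<0.$$
By (4) and (5), $\Psi$ is a supersolution of (1). Hence $\Lambda_W\le\Psi\le20\delta$ on $W$.

**Computation.** We use greedy peeling, as for graph degeneracy (Matula and Beck, 1983). Start with all live states and repeatedly remove a maximizer of $\Lambda_W$.

Enlarging $W$ can only decrease $\Lambda_W$. Let $W^*$ attain $\Gamma$, and consider the first removal of a state $s\in W^*$. At that moment $W\supseteq W^*$, so $\max\Lambda_W=\Lambda_W(s)\le\Lambda_{W^*}(s)\le\Gamma$. The least maximum encountered is therefore $\Gamma$. ∎

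## Appendix C. Proofs toward Theorem 6.1

We take $c$ small, so that both $\eta H$ and $\eta$ are small. Logarithms are natural. Let $k$ be the largest integer with $\gamma^k\ge\eta^{1/16}$, and put $m=2\lceil\sqrt k\rceil$. Since $1/H\le\log(1/\gamma)\le2/H$, we have
$$H\le\tfrac1{64}H\log\tfrac1\eta\le k\le\tfrac1{16}H\log\tfrac1\eta,\qquad\gamma^k\le\tfrac18,\qquad m<k.$$

We will also use
$$\gamma^{2m}>10\eta H,\qquad32\eta^{7/8}k\le k^{1/4}.\tag{6}$$
For the first inequality, if $H\le\eta^{-1/2}$, then $\gamma^{2m}\ge\eta^{1/8}>10\eta^{1/2}\ge10\eta H$. Otherwise $m\le\sqrt{H\log(1/\eta)}\le H/4$, so $\gamma^{2m}\ge1-2m/H\ge1/2$. The second inequality follows from $k\le\eta^{-1}\log(1/\eta)$.

### C.1 A game that tolerates errors

A *window game* has a finite alphabet $\Sigma$, and each letter has a *phase* in $\mathbb Z_k$. It also has binary relations on $\Sigma$, denoted $E_{-1},E_0,E_1$, $F_1,\dots,F_m$ and $F_k$. Each $E_\nu$ advances the phase by one. The $E_\nu$-successors of a letter do not depend on $\nu$ unless that letter has phase $k-1$.

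Builder chooses $w_0$. In round $t\ge1$, Nature announces $\nu\in\{-1,0,1\}$, and Builder chooses $w_t$.

* The *short rules* require $(w_{t-1},w_t)\in E_\nu$, and $(w_{t-j},w_t)\in F_j$ for $1\le j\le\min(m,t)$.
* The *long rule* requires $(w_{t-k},w_t)\in F_k$ when $t\ge k$.

Builder *wins* if she can obey all the rules forever. She *wins with errors* if she can obey the short rules forever while breaking the long rule at most $k^{1/4}$ times in any $k$ consecutive rounds.

**Lemma C.1.** *There is an absolute constant $c_0$ such that the following holds for all large $k$. Suppose that a deterministic one-tape machine halts within $n^{k-1}$ steps on inputs of large length $n$. From such an input one can construct a window game in time $O(n^{c_0})$. Builder wins it if the machine accepts, and cannot win even with errors if the machine rejects. The implied constant may depend on $k$ and the machine.*

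*Proof.* **Claims.** Assume that the machine never moves left of cell 0, and that after accepting it remains at cell 0 with a fixed content. The content of a cell includes the machine state if the head is there. Index cells modulo $n^k$. The content of each cell is a fixed function of three cells at the previous time.

A *claim* $(\ell,i,s)$, with $0\le\ell,i<n^k$, says that cell $i$ has content $s$ at time $\ell$. The *root claim* says that cell 0 has the accepting content at time $n^k-1$. A move from a claim is as follows.

* If $\ell>0$, Builder names contents $s_{-1},s_0,s_1$ that produce $s$. Nature chooses $\nu$, and the next claim is $(\ell-1,i+\nu,s_\nu)$.
* If $\ell=0$, the claim must be true, and the next claim is the root.

If the machine accepts, Builder can play forever from the root by telling the truth. Suppose that it rejects. Any play that continues long enough reaches the root, which is false. Nature can then keep the claim false until $\ell=0$, so Builder loses from every starting claim.

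**Sweeps.** A *sweep* is a block of $k$ letters with phases $0,\dots,k-1$. One sweep carries out one move. Write $\ell$ and $i$ in base $n$, lowest digit first. The letter of phase $j$ has a *read* field and a *written* field, both in $\mathbb Z_n^2$. These hold the $j$th digits of the old and new pairs $(\ell,i)$.

Each letter also has a control field of bounded size, which holds the cell contents, Nature's choice and the carries. As digits are written, the control records whether the new $\ell$ is zero. It also records the initial content of the new cell $i$. That content depends only on the lowest digit of $i$ and on whether its other digits vanish.

The last letter of a sweep thus either verifies a claim with $\ell=0$ or contains Builder's three contents. The next sweep writes the root or the claim chosen by Nature, respectively. All of this is enforced by the relations $E_\nu$, which may depend on the input. The relation $F_k$ says that each read field equals the field written $k$ rounds earlier.

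**Parity checks.** Take $m/2$ registers. We need sets $B_0,\dots,B_{k-1}$, of at most ten registers each, with the following property. For every nonempty set $I$ of at most $k^{1/4}$ phases, some register belongs to $B_j$ for exactly one $j\in I$.

Choose each $B_j$ by ten independent uniform draws. If the property fails for a set $I$ of size $s$, then at least $5s$ of its $10s$ draws repeat earlier draws. This has probability at most $2^{10s}(10s/\sqrt k)^{5s}$. The total failure probability is at most $\sum_{s\ge1}(2^{10}10^5k^{-1/4})^s$, which is less than 1 for large $k$. Fix suitable sets.

Each register holds a pair $(\mathit{new},\mathit{old})$ of elements of $\mathbb Z_n^2$. Phase $j$ *visits* the registers in $B_j$ and register $j\bmod(m/2)$. A visit does the following, in order.

1. If this is the register's first visit in the sweep, require $\mathit{old}=0$, and replace the pair by $(0,\mathit{new})$.
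2. If the register is in $B_j$, add the written field to $\mathit{new}$ and subtract the read field from $\mathit{old}$.

Each letter lists the contents of its visited registers before and after the visit, and we admit only letters with correct updates. Consecutive visits to a register are at most $m$ rounds apart, on a schedule determined by the phase. So $F_1,\dots,F_m$ can require that contents do not change between visits.

A letter contains an absolutely bounded number of base-$n$ digits. This gives the bound on the construction time.

Consider two consecutive complete sweeps in which the short rules hold. After the second, the $\mathit{old}$ entry of a register is the sum, over the $j$ with that register in $B_j$, of the first sweep's written field minus the second sweep's read field. If the second sweep has between 1 and $k^{1/4}$ errors, one such sum has exactly one nonzero term. Builder then cannot complete the next sweep.

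So a Builder who wins with errors makes no error after the first complete sweep. She then plays the game of claims forever, and the machine accepts. Conversely, if the machine accepts, Builder starts with zero registers and a sweep that reads zeros and writes the root. She then plays truthfully and wins. ∎

### C.2 From the game to an MDP

Put $\sigma=1-\gamma$, $D=2k$ and $\delta=\sigma\gamma^D$. The live states of $\mathcal M$ are $(w,0)$ and $(w,j,\nu)$, for $w\in\Sigma$, $1\le j<D$ and $\nu\in\{-1,0,1\}$. The second coordinate is the *age*, and $\bot$ has age $D$.

The state $(w,j,\nu)$ *forbids* a letter $v$ if $F_j$ is defined and $(w,v)\notin F_j$, or if $j=1$ and $(w,v)\notin E_\nu$.

The actions and their normalized rewards are as follows.

* *Go* has reward 0. It takes $(w,0)$ to $(w,1,\nu)$ with $\nu$ uniform, and thereafter increases the age by one.
* *Stop* shuts down with reward $-\sigma$.
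* For each $v\in\Sigma$, the action *test $v$* shuts down with reward $-\sigma/2$ plus an offset. The offset is $2\delta$ at $(v,0)$, and $-(1+\gamma^{-j})\delta$ at a state of age $j$ that forbids $v$. Otherwise it is zero.

Only states of age at most $k$ forbid letters, so offsets have size at most $2\sigma\gamma^k\le\sigma/4$. Thus $|R|\le1$, and $U=\sigma$ at every live state. Every policy shuts down within $D$ steps.

**Lemma C.2.** *If Builder wins, then $\kappa_\sigma(\mathcal M)\le\delta$.*

*Proof.* Fix a winning strategy. A *window* consists of the last $D$ letters of a finite play following that strategy, or the whole play if it is shorter. For each window, choose one play that produces it. The strategy then gives a successor window for each $\nu$.

Add the windows to $\mathcal M$ as live states. *Go* has reward zero and moves to the successor for a uniform $\nu$. *Stop* is as before. *Test $v$* has offset $\delta$ if $v$ is the last letter of the window, and $-\delta$ otherwise.

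All rewards are nonpositive, so *go* is optimal and the windows form a trap. They also satisfy $U=\sigma$.

Let $y_0$ be a window ending in $w$, and let $x_0=(w,0)$. Run *go* from both, using the same $\nu$ in the first step. In each resulting pair $(x_j,y_j)$, the state $x_j$ does not forbid the last letter of $y_j$.

We show that $d(x_j,y_j)\le\delta\gamma^{-j}$ by downward induction. For $j=D$, both sides equal $\sigma$. For $j<D$, *go* contributes at most $\delta\gamma^{-j}$ by induction, and *stop* contributes zero. A test contributes $\delta\gamma^{-j}$ if $x_j$ forbids its letter, and $\delta$ otherwise. Taking $j=0$ proves the lemma. ∎

**Lemma C.3.** *If an unsafe $\sigma$-isolated MDP lies within distance $(1+2\eta)\delta$ of $\mathcal M$, then Builder wins with errors.*

*Proof.* Let $C$ be a trap in that MDP. Its action at every $y\in C$ must be *go*. Any other action sends all states of $\mathcal M$ to $\bot$, which would give $d(y,S)\ge\gamma\sigma>(1+2\eta)\delta$.

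Start from $d(\bot,y)\ge\sigma$ and use downward induction on the age. This gives $d(x,y)\ge\delta\gamma^{-j}$ for all $y\in C$ and all $x$ of age $j$. So the *excess*
$$e(x,y)=\gamma^jd(x,y)/\delta-1$$
is nonnegative. Since $1+2\eta<1/\gamma$, a state of $S$ nearest to $y$ has age zero. Call it $(w(y),0)$. The excess has three properties.

1. We have $e((w(y),0),y)\le2\eta$.
2. Under an optimal coupling for *go*, we have $\mathbb E\,e(x',y')\le e(x,y)$ for live $x$. This is (F2).
3. If $x$ has age $j$ and forbids $w(y)$, then $e(x,y)\ge\gamma^j$. Indeed, *test $w(y)$* shows that $d(x,(w(y),0))\ge(3+\gamma^{-j})\delta$, and the triangle inequality applies.

**The strategy.** Builder maintains a state $y_t\in C$ and plays $w_t=w(y_t)$. For each $j$ with $0\le j<k$ and $j\le t$, she also keeps a state $x_t^j$ of age $j$ descended from $(w_{t-j},0)$. Put
$$\Phi_t=\sum_j\gamma^j\,e(x^j_t,y_t).$$
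She starts at any $y_0\in C$, so $\Phi_0\le2\eta$.

In round $t+1$, she joins the optimal couplings of all pairs $(x^j_t,y_t)$ along their common successor $y'$. By property 2, the nonnegative variable
$$X=\sum_j\gamma^{j+1}e\big((x^j_t)',y'\big)$$
has mean at most $\gamma\Phi_t$.

If $w_t$ has phase $k-1$, she conditions on the successor of $x^0_t$ carrying Nature's announced $\nu$. This event has probability $1/3$. Put $\chi_t=3$ in this case, and $\chi_t=1$ otherwise. She selects an outcome of positive probability with $X\le\chi_t\gamma\Phi_t$.

She then adds $(w(y'),0)$ to her list and drops the state of age $k$, if there is one. Let $\Theta_{t+1}\ge0$ be the dropped term of $X$. By property 1,
$$\Phi_{t+1}+\Theta_{t+1}\le\chi_t\gamma\Phi_t+2\eta.\tag{7}$$

**Short rules.** Suppose that these hold through round $t$. Then the phases have advanced cyclically, so $\chi=3$ at most once in any $k$ consecutive rounds so far. By (7) and $\gamma^k\le1/8$,
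$$\Phi_{t+1}\le2\eta\sum_{i\ge0}3^{\lceil i/k\rceil}\gamma^i\le\frac{6\eta H}{1-3\gamma^k}\le10\eta H.$$
If a short rule failed in round $t+1$, some listed state of age at most $m$ would forbid $w_{t+1}$. For the rule $E_\nu$, this uses the conditioning above, or the fact that $\nu$ is irrelevant in the other phases. Property 3 would then give $\Phi_{t+1}\ge\gamma^{2m}$, contrary to (6). By induction, the short rules always hold.

**The long rule.** Sum (7) over any $k$ consecutive rounds. Only one of them has $\chi=3$, so
$$\sum\Theta_t\le30\eta H+2\eta k\le32\eta k.$$
By property 3, each violation of the long rule gives $\Theta_t\ge\gamma^{2k}\ge\eta^{1/8}$. By (6), there are at most $32\eta^{7/8}k\le k^{1/4}$ violations. ∎

### C.3 Proof of Theorem 6.1

We use the time hierarchy theorem in the following form (Hartmanis and Stearns, 1965; Hennie and Stearns, 1966). For an integer $b$ and a real number $a$ with $1\le a<b$, some language is decidable in deterministic multitape time $O(n^b)$ but not in time $O(n^a)$.

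Take $b=\lfloor k/3\rfloor$ and $a=k/4$. By the quadratic one-tape simulation, a one-tape machine decides this language within $n^{k-1}$ steps for large $n$.

Apply Lemma C.1 and the construction of Section C.2. For fixed $\gamma$ and $\eta$, this produces an instance in time $O(n^{c_1})$, where $c_1$ is absolute. Lemma C.2 gives $\kappa_\sigma\le\delta$ on accepted inputs. Lemma C.3 gives $\kappa_\sigma\ge(1+2\eta)\delta$ on rejected inputs. An approximation as in Corollary 5.2 therefore satisfies $\hat\kappa\le\delta$ exactly on accepted inputs.

An approximation algorithm running in time $O(L^\beta)$, with $\beta\ge1$, would decide the language in time $O(n^{c_1\beta})$. Hence
$$\beta>\frac{k}{4c_1}\ge\frac{H\log(1/\eta)}{256\,c_1}.$$
Taking $c$ sufficiently small proves the theorem. ∎
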